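# A short proof for optimal investment of a DC pension plan under a weighted utility

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Dong, Zhang, Hua and Yin on the optimal terminal wealth of a DC pension plan in a Black–Scholes market with an affordable minimum guarantee. The objective is a weighted sum of an S-shaped utility and a concave utility, under their assumptions on derivatives and growth, and wealth processes are bounded below. We express the state price at which the optimal wealth jumps by a min–max formula for chord slopes. The two- and three-region solutions then follow together, without constructing a common tangent or a concave envelope first. We also write the optimal wealth process and the optimal strategy as single integrals covering both cases.

**Keywords:** DC pension plan, weighted utility, portfolio insurance, min–max formula.

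## 1. Introduction

The retirement income of a member of a defined contribution (DC) pension plan depends on how the fund is invested. The manager may value both the final wealth itself and the gain or loss against a reference point, in the sense of Kahneman and Tversky (1979). Dong et al. (2021) combine these two criteria in a weighted utility $U$ and impose a portfolio insurance (PI) constraint. Their main result, Proposition 3.4, shows that the optimal terminal wealth has two or three regions and gives a test that decides between them. Their Proposition 3.6 deduces the optimal strategy.

The martingale method of Cox and Huang (1989) reduces such problems to maximizing $U(x)-xy$ for each $y>0$. For non-concave $U$, the usual tool is the concave envelope, see Carpenter (2000) and Reichlin (2013). Dong et al. (2021) first find a tangent from the guarantee level. They then construct a common tangent by following two inverse branches of $U'$, and show that it is unique and lies above $U$. Next they obtain the envelope from a lemma of Dong and Zheng (2020), and finally they read the maximizer from its superdifferential in two cases.

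The general results of Liang et al. (2021) and Liu et al. (2026) describe the solution through the set of pointwise maximizers or through the envelope, which still have to be computed for the weighted utility. Closer to our approach are Berkelaar et al. (2004) and Nguyen and Stadje (2020), who maximize the Lagrangian directly for other non-concave utilities. They locate the jump by solving an auxiliary equation and studying signs.

Our contribution is a proof in which the jump point is given by a formula from the start. With guarantee $L$ and reference point $\theta$, it is
$$
k=\inf_{L\le u<\theta}\ \sup_{v>\theta}\frac{U(v)-U(u)}{v-u}.
$$
A maximizer below $\theta$ forces $y\ge k$, and a maximizer above $\theta$ forces $y\le k$. Since there is at most one candidate on each side, this solves the pointwise problem. The tangent lines follow afterwards, and serve only to put the answer in its original notation.

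The device is borrowed from order-restricted statistics. It adapts the min–max formula of isotonic regression, see Barlow et al. (1972), and Groeneboom's switching relation, see Balabdaoui et al. (2011). The passage from the pointwise problem to the portfolio problem is the standard one. We prove all these steps, including integrability. The only results of stochastic calculus we use are Itô's formula, the supermartingale property of nonnegative local martingales and the martingale representation theorem.

Section 2 describes the model. Section 3 solves the pointwise problem and presents the optimal wealth and strategy. Section 4 is a summary. Lemma 3.2 and Proposition 3.3 are proved in the Appendix.

## 2. The model

Let $W$ be a standard Brownian motion on $[0,T]$ with its augmented natural filtration $\{\mathcal F_t\}$. The market has a bond with interest rate $r>0$ and a stock with constant drift $\mu>r$ and volatility $\sigma>0$. Put $\vartheta=(\mu-r)/\sigma$. The fund starts from $x_0\ge0$, receives contributions at a constant rate $c>0$ and holds the amount $\pi(t)$ in the stock, so that
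$$
dX^\pi(t)=(rX^\pi(t)+c)\,dt+\sigma\pi(t)(dW(t)+\vartheta\,dt),\qquad X^\pi(0)=x_0. \tag{2.1}
$$
The pricing kernel, the value of future contributions and the total initial capital are
$$
\xi(t)=e^{-(r+\vartheta^2/2)t-\vartheta W(t)},\qquad H(t)=\frac cr\big(1-e^{-r(T-t)}\big),\qquad w=x_0+H(0).
$$
Fix a guarantee $L>0$ and a reference point $\theta>L$.

**Definition 2.1.** *The set $\mathcal A$ of admissible strategies consists of the progressively measurable $\pi$ with $\int_0^T\pi^2(t)\,dt<\infty$ a.s. for which $X^\pi$ is bounded below by a constant and $X^\pi(T)\ge L$ a.s.*

The lower bound is the usual way to exclude doubling strategies. Dong et al. (2021) do not state it, but their passage to the static problem (2.5) below needs a condition of this kind. Our solution of (2.5) does not depend on it.

We keep their preferences. The functions $U_1,U_2$ are continuous and strictly increasing on $[L,\infty)$ and satisfy the following conditions.

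1. $U_1$ is strictly convex on $(L,\theta)$ and strictly concave on $(\theta,\infty)$, with $U_1'(\theta\pm)=+\infty$, $U_1''(\theta-)=+\infty$ and $U_1''(\theta+)=-\infty$. The function $U_2$ is strictly concave.
2. $U_1'''>0$ on $(L,\theta)\cup(\theta,\infty)$, and $U_2'''>0$ on $(L,\infty)$.
3. For $i=1,2$, as $x\to\infty$ we have $U_i(x)\to\infty$, $U_i'(x)\to0$ and $\lim xU_i'(x)/U_i(x)<1$.

The weighted utility is $U=aU_1+(1-a)U_2$ with $0<a\le1$. The concave case $a=0$ is treated in Remark 3.4. We record three consequences of the assumptions.

First, on $(\theta,\infty)$ the function $U''$ is nonpositive and strictly increasing, hence negative, and $U'$ falls from $\infty$ to $0$. Let $I:(0,\infty)\to(\theta,\infty)$ be the inverse of $U'$ there.

Second, on $(L,\theta)$ the function $U''$ increases strictly to $+\infty$. It is therefore negative exactly on an interval $(L,\tilde z)$ with $L\le\tilde z<\theta$, which may be empty. Let $\overline I$ be the inverse of $U'$ on that interval, and put $\ell=U'(L+)$. We allow $\ell=\infty$.

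Third, there are $\gamma\in(0,1)$ and $C>0$ such that
$$
0\le U(x)-U(L)\le Cx^\gamma,\qquad x\ge L. \tag{2.2}
$$
Indeed, as in Kramkov and Schachermayer (1999), choose $\gamma<1$ with $xU_i'(x)\le\gamma U_i(x)$ for large $x$. Then $x^{-\gamma}U_i(x)$ is eventually nonincreasing.

The manager's problem is
$$
\max_{\pi\in\mathcal A}E[U(X^\pi(T))]. \tag{2.3}
$$
We recall its reduction to a static problem. Itô's formula gives
$$
d\big(\xi(X^\pi+H)\big)=\xi\big(\sigma\pi-\vartheta(X^\pi+H)\big)\,dW.
$$
If $X^\pi\ge-K$ with $K\ge0$, then $\xi(t)(X^\pi(t)+H(t)+Ke^{rt})$ is a nonnegative local martingale, hence a supermartingale. Thus $E[\xi(T)X^\pi(T)]\le w$.

Conversely, let $X\ge L$ be $\mathcal F_T$-measurable with $E[\xi(T)X]=w$, and put
$$
Y(t)=\xi(t)^{-1}E[\xi(T)X\mid\mathcal F_t]\ge0. \tag{2.4}
$$
By martingale representation, $d(\xi Y)=\psi\,dW$ for a progressively measurable $\psi$ with $\int_0^T\psi^2dt<\infty$ a.s. By Itô's formula, $Y-H$ solves (2.1) with $\pi=(\psi/\xi+\vartheta Y)/\sigma$. This strategy is admissible and has terminal wealth $X$. It therefore suffices to solve
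$$
\max_X E[U(X)]\quad\text{subject to}\quad X\ge L,\quad E[\xi(T)X]\le w \tag{2.5}
$$
over $\mathcal F_T$-measurable $X$, and to check that the solution uses the whole budget.

## 3. Optimal trading strategy under PI constraint

For $y>0$, put $g_y(x)=U(x)-xy$ on $[L,\infty)$. Define
$$
S(u,v)=\frac{U(v)-U(u)}{v-u},\qquad k=\inf_{L\le u<\theta}\ \sup_{v>\theta}S(u,v). \tag{3.1}
$$
Taking $v=\theta+1$ gives $k\ge (U(\theta+1)-U(\theta))/(\theta+1-L)>0$. Taking $u=L$ and using (2.2) gives $k<\infty$.

**Lemma 3.1.** *For $y\ne k$, the unique maximizer of $g_y$ is $x^*(y)$, where*
$$
x^*(y)=\begin{cases}
I(y),&0<y<k,\\
\overline I(y),&k\le y<\ell,\\
L,&y\ge\max\{k,\ell\}.
\end{cases} \tag{3.2}
$$
*The function $g_k$ has exactly two maximizers, $z_1:=x^*(k)<\theta$ and $z_2:=I(k)>\theta$.*

*Proof.* By continuity and (2.2), $g_y$ has a maximizer $x$. We have $x\ne\theta$ because $U'(\theta+)=\infty$. There are three possibilities.

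- If $x>\theta$, then $U'(x)=y$, so $x=I(y)$.
- If $x=L$, then $y\ge\ell$.
- If $L<x<\theta$, then $U'(x)=y$. Also $U''(x)<0$, since otherwise $U'>y$ on $(x,\theta)$. Hence $x=\overline I(y)$ and $y<\ell$.

So there is at most one maximizer on each side of $\theta$. To decide the side, use
$$
g_y(v)-g_y(u)=(v-u)\big(S(u,v)-y\big).
$$
If some $u<\theta$ is a maximizer, then $S(u,v)\le y$ for all $v>\theta$, and so $k\le y$. If some $v>\theta$ is a maximizer, then $S(u,v)\ge y$ for all $u\in[L,\theta)$, and so $k\ge y$. This proves the claim for $y\ne k$.

By continuity, every finite limit point of $x^*(y)$ as $y\to k$ maximizes $g_k$. Letting $y\uparrow k$ gives $I(k)$. Letting $y\downarrow k$ gives a maximizer in $[L,\theta]$, which by the list above is $x^*(k)$. □

Formula (3.2) is all that is needed to solve (2.5). The next lemma translates $k$ into the tangent points used by Dong et al. (2021).

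**Lemma 3.2.** *There is a unique $z>\theta$ such that*
$$
U(z)-(z-L)U'(z)-U(L)=0. \tag{3.3}
$$

*Case A. If $\ell\le U'(z)$, then $k=U'(z)$, $z_1=L$ and $z_2=z$.*

*Case B. If $\ell>U'(z)$, then $k<\ell$, and $(z_1,z_2)$ is the unique pair in $(L,\tilde z)\times(z,\infty)$ satisfying*
$$
\frac{U(z_2)-U(z_1)}{z_2-z_1}=U'(z_1)=U'(z_2). \tag{3.4}
$$
*The common value in (3.4) is $k$.*

The proof is in the Appendix. We can now state the main result, which is Proposition 3.4 of Dong et al. (2021).

**Proposition 3.3.** *Under the assumptions of Section 2, let $x_0\ge Le^{-rT}-H(0)$. Then problem (2.3) has a finite value and an a.s. unique optimal terminal wealth $X^*(T)$.*

*If $x_0>Le^{-rT}-H(0)$, then for $U'(L+)\le U'(z)$,*
$$
X^*(T)=\begin{cases}
I(\beta^*\xi(T)),&\xi(T)<U'(z)/\beta^*,\\
L,&\xi(T)\ge U'(z)/\beta^*,
\end{cases} \tag{3.5}
$$
*and for $U'(L+)>U'(z)$,*
$$
X^*(T)=\begin{cases}
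I(\beta^*\xi(T)),&\xi(T)<U'(z_1)/\beta^*,\\
\overline I(\beta^*\xi(T)),&U'(z_1)/\beta^*\le\xi(T)<U'(L+)/\beta^*,\\
L,&\xi(T)\ge U'(L+)/\beta^*.
\end{cases} \tag{3.6}
$$
*Here $\beta^*$ is the unique positive number for which $E[\xi(T)X^*(T)]=x_0+H(0)$.*

*If $x_0=Le^{-rT}-H(0)$, then $X^*(T)=L$, which corresponds to the limit $\beta^*\to\infty$.*

The proof is in the Appendix.

**Remark 3.4.** For $a=1$ the interval $(L,\tilde z)$ is empty, so only (3.5) occurs. For $a=0$, strict concavity shows that the unique maximizer of $g_y$ is $(U_2')^{-1}(y)$ if $y<U_2'(L+)$, and $L$ otherwise. With this function as $x^*$, the proof of Proposition 3.3 again gives $X^*(T)=x^*(\beta^*\xi(T))$.

We turn to the strategy. If $w=Le^{-rT}$, the fund holds only the bond. Otherwise we use the familiar decomposition of a monotone payoff into digital options. For $s>L$, put
$$
p(s)=\begin{cases}k,&z_1\le s\le z_2,\\ U'(s),&\text{otherwise}.\end{cases}
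$$
Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. For $t<T$, write $\tau=T-t$ and
$$
d_1(x)=\frac{\ln(\beta^*\xi(t)/x)-(r+\vartheta^2/2)\tau}{\vartheta\sqrt\tau},\qquad d_2(x)=d_1(x)+\vartheta\sqrt\tau,
$$
with $d_1(\infty)=d_2(\infty)=-\infty$.

**Proposition 3.5.** *Under the assumptions of Section 2, let $x_0>Le^{-rT}-H(0)$. In both Cases A and B, the optimal wealth and the optimal amount in the stock at time $t<T$ are*
$$
X^*(t)=e^{-r\tau}\Big(L+\int_L^\infty\Phi\big(-d_2(p(s))\big)\,ds\Big)-H(t), \tag{3.7}
$$
$$
\pi^*(t)=\frac{e^{-r\tau}}{\sigma\sqrt\tau}\int_L^\infty\varphi\big(d_2(p(s))\big)\,ds. \tag{3.8}
$$

*Proof.* By (3.2), $x^*(y)>s$ if and only if $y<p(s)$. Since $X^*(T)=x^*(\beta^*\xi(T))$, this gives
$$
X^*(T)=L+\int_L^\infty\mathbf 1_{\{\beta^*\xi(T)<p(s)\}}\,ds.
$$
Put $\chi(u)=e^{-(r+\vartheta^2/2)\tau-\vartheta\sqrt\tau u}$. Then $\xi(T)=\xi(t)\chi(Z)$, where $Z$ is standard normal and independent of $\mathcal F_t$. The event in the integral is $\{Z>d_1(p(s))\}$, and
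$$
\chi(u)\varphi(u)=e^{-r\tau}\varphi(u+\vartheta\sqrt\tau). \tag{3.9}
$$
So (2.4) and Tonelli's theorem give (3.7).

Write (3.7) as $A(t,\xi(t))-H(t)$. The bound (5.1) in the Appendix gives $p(s)\le2Cs^{\gamma-1}$ for $s\ge2L$. Hence $d_2(p(s))$ exceeds a positive multiple of $\ln s$ for large $s$, locally uniformly in $(t,\xi)\in[0,T)\times(0,\infty)$. Each derivative of the integrand in $(t,\xi)$ is $\varphi(d_2)$ times a polynomial in $d_2$ with locally bounded coefficients. It is therefore bounded and decays faster than every power of $s$, locally uniformly in $(t,\xi)$.

Thus $A$ is smooth and may be differentiated under the integral. Comparing the $dW$ term in Itô's formula with (2.1) gives $\pi^*=-(\vartheta/\sigma)\,\xi\,\partial_\xi A$. Since $\xi\,\partial_\xi d_2=1/(\vartheta\sqrt\tau)$, this is (3.8). □

**Remark 3.6.** The formulas in Proposition 3.6 of Dong et al. (2021) are recovered as follows. Put $m=\max\{k,\ell\}$ and $y_u=\beta^*\xi(t)\chi(u)$. Inserting (3.2) directly into (2.4) gives
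$$
\begin{aligned}
X^*(t)+H(t)={}&\int_{d_1(k)}^\infty I(y_u)\chi(u)\varphi(u)\,du+\int_{d_1(m)}^{d_1(k)}\overline I(y_u)\chi(u)\varphi(u)\,du\\
&+Le^{-r\tau}\Phi(d_2(m)).
\end{aligned}
$$
In (3.8), substitute $s=I(y_u)$ on $(z_2,\infty)$ and $s=\overline I(y_u)$ on $(L,z_1)$. By (3.9),
$$
\begin{aligned}
\pi^*(t)=\frac\vartheta\sigma\Big[&(z_2-z_1)\frac{k\,\varphi(d_1(k))}{\vartheta\sqrt\tau\,\beta^*\xi(t)}-\int_{d_1(k)}^\infty I'(y_u)\,y_u\chi(u)\varphi(u)\,du\\
&-\int_{d_1(m)}^{d_1(k)}\overline I{}'(y_u)\,y_u\chi(u)\varphi(u)\,du\Big].
\end{aligned}
$$
In Case A the integrals involving $\overline I$ vanish and $z_2-z_1=z-L$. These are their formulas (3.13)–(3.16), with one correction. Their printed $\overline F_1$ and $\overline F_2$ omit a factor $\xi(t)$, which the identity $\pi^*=-(\vartheta/\sigma)\,\xi\,\partial_\xi A$ in their own proof supplies.

## 4. Conclusions

We have reproved the solution of the DC pension problem with a weighted utility and a PI constraint, under the original assumptions on preferences. The non-concavity is handled by two inequalities that follow directly from (3.1). The common tangent appears as the line through the two maximizers at $y=k$, and the middle region is present exactly when $U'(L+)>k$. Formula (3.8) also shows that the optimal stock holding is strictly positive before retirement whenever the total initial capital exceeds the cost of the guarantee.

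## 5. Appendix

**The proof of Lemma 3.2**

Let $f(v)=U(v)-(v-L)U'(v)-U(L)$ for $v>\theta$. Then
$$
f'(v)=-(v-L)U''(v)>0,\qquad f(\theta+)=-\infty,\qquad f(z_2)=g_k(z_2)-g_k(L)\ge0.
$$
So $f$ has a unique zero $z$, and $z\le z_2$. Equality holds exactly when $L$ maximizes $g_k$, which by Lemma 3.1 means $\ell\le k$.

If $\ell\le k$, we therefore have $z_1=L$, $z_2=z$ and $U'(z)=k\ge\ell$.

If $\ell>k$, then $z_2>z$ and $z_1=\overline I(k)\in(L,\tilde z)$. The equality $g_k(z_1)=g_k(z_2)$ gives (3.4) with common value $k$. Moreover $U'(z)=S(L,z)<\ell$. This is trivial for $\ell=\infty$, and otherwise it holds because $L$ is the only maximizer of $g_\ell$.

Thus the alternatives $\ell\le k$ and $\ell>k$ are exactly Cases A and B.

Finally, let $(u,v)\in(L,\tilde z)\times(z,\infty)$ be any solution of (3.4), with common value $y$. Then $y<\ell$, $u=\overline I(y)$, $v=I(y)$ and $g_y(u)=g_y(v)$. By (3.2), one of $u,v$ maximizes $g_y$, so both do. Lemma 3.1 gives $y=k$ and $(u,v)=(z_1,z_2)$. □

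**The proof of Proposition 3.3**

Write $\xi=\xi(T)$. This variable is lognormal with $E[\xi]=e^{-rT}$. If $w=Le^{-rT}$, then $X=L$ is the only feasible point of (2.5), and it uses the whole budget. Assume from now on that $w>Le^{-rT}$.

If $x=x^*(y)\ge2L$, then $g_y(x)\ge g_y(L)$ and (2.2) give $xy/2\le(x-L)y\le Cx^\gamma$. Hence
$$
L\le x^*(y)\le\max\big\{2L,\ (2C/y)^{1/(1-\gamma)}\big\}. \tag{5.1}
$$
All real powers of $\xi$ are integrable. So $\xi\,x^*(\beta\xi)$ and $U(x^*(\beta\xi))$ are integrable for every $\beta>0$.

By (3.2), $x^*$ is nonincreasing, strictly decreasing near $0$ and continuous except at $k$, with $x^*(0+)=\infty$ and $x^*(\infty)=L$. The variable $\xi$ has a positive density on $(0,\infty)$. By dominated and monotone convergence, $\beta\mapsto E[\xi\,x^*(\beta\xi)]$ is therefore continuous and strictly decreasing from $\infty$ to $Le^{-rT}$. It takes the value $w$ at exactly one point $\beta^*$.

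Put $X^*=x^*(\beta^*\xi)$. For any $X$ feasible in (2.5), Lemma 3.1 gives
$$
U(X)\le U(X^*)+\beta^*\xi\,(X-X^*). \tag{5.2}
$$
The last term has nonpositive expectation, so $E[U(X)]\le E[U(X^*)]<\infty$. If $X$ is also optimal, then (5.2) is an equality a.s., so $X$ maximizes $g_{\beta^*\xi}$ a.s. Since $P(\beta^*\xi=k)=0$, Lemma 3.1 gives $X=X^*$ a.s.

As $E[\xi X^*]=w$, Section 2 shows that $X^*$ is the optimal terminal wealth for (2.3). By Lemma 3.2, the formula $X^*=x^*(\beta^*\xi)$ is (3.5) in Case A and (3.6) in Case B. □
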